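# A Butterfly Effect in Near-Optimal Forwarding and Computation Offloading for Service Chain Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the input rates of an edge computing network drift slowly, its operator would like the forwarding tables to drift slowly too. We study how well this can be achieved by any rule that computes the tables from the current rates, in directed networks with M/M/1 costs. The rule may use faster links and processors than the optimum it is compared with. Its sensitivity is the largest change of one table divided by the largest relative change of one rate.

For $N$ sources and speedup $1+\epsilon$, with $\epsilon$ at most a small multiple of $(\log N)^{-3/2}$, the best worst-case sensitivity is $\sqrt N/\epsilon$, up to factors logarithmic in the network size, the spread of service times and $1/\epsilon$. The lower bound needs only one application with one task. For general service chains, even polylogarithmic speedup can force sensitivity $\exp(\Omega(\sqrt{\log|\mathcal V|}/\log\log|\mathcal V|))$ on $|\mathcal V|$ nodes. Both lower bounds apply to every rule that merely avoids overload.

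We also give two ways around these bounds. If routes have bounded number, length and overlap, then for fixed $\epsilon$ overload can be avoided with polylogarithmic sensitivity. In arbitrary networks, a controller with memory removes the factor $\sqrt N$.

## I. Introduction

Collaborative edge computing lets devices and servers share the work of a service chain, such as a vertically split neural network. Data and intermediate results travel hop by hop, and each node decides which fraction to process and which fractions to pass on. Building on Gallager's routing method [2], Zhang, Liu and Yeh [1] gave a sufficient condition for such a strategy to minimize delay, together with a distributed algorithm.

Input rates, however, are measured imperfectly and change over time. An optimal strategy is much less useful if a negligible change of the rates rewrites a table. Theorem 3 of [1] addresses this concern by asserting that strategies satisfying the sufficient condition can be adjusted continuously. That assertion fails at ties (Proposition 1), but the question behind it remains: *can near-optimal strategies be chosen so that they react gently to the input?*

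There are good reasons to expect so. The problem is convex in the flows, so solutions can be averaged. With a capacity margin $\epsilon$, one table also stays feasible while all rates move by a relative amount $\epsilon$. We show that the expectation is nevertheless wrong. Every rule must rewrite half of some table in response to a relative change of about $\epsilon/\sqrt N$, although the margin could have absorbed that change. The reason is that the choices for different inputs cannot all be made consistent with one another.

We make the following contributions.

- We construct a single-step offloading network of size $O(N)$ in which every rule that avoids overload with speedup $1+\epsilon$ has sensitivity $\Omega(\sqrt{N/\log N}/\epsilon)$, provided $\epsilon\le c(\log N)^{-3/2}$. We match this up to logarithmic factors, in every network, with a rule that attains the optimal delay using the same speedup.
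- We show that, for general service chains in directed networks, no constant or polylogarithmic speedup guarantees polylogarithmic sensitivity.
- For fixed $\epsilon$ and routes of bounded number, length and overlap, we give a distributed price algorithm that avoids overload with speedup $1+\epsilon$ and has polylogarithmic sensitivity.
- We show that memory removes the factor $\sqrt N$, and that in our single-step network this requires many strategies for a single input.

Section II reviews earlier work. Section III introduces the model and treats single-step computations, and Section IV treats service chains. Section V presents the algorithm, and Section VI extends the results to controllers with memory.

## II. Related Works

**Optimal routing and its sensitivity.** Marginal-cost routing originates in [2] and is carried over to service chains in [1]. The dependence of exact optima and equilibria on demand is a classical subject in transportation. Hall [3] proved continuity of link flows, Patriksson [4] studied their derivatives, and Englert et al. [5] studied how much traffic a small change can displace. These works concern the exact solution, and leave open whether a well-chosen approximation is stable. Sensitivity zero is a form of oblivious routing, which has logarithmic competitive ratio in undirected networks [6] and polynomial ratio in directed ones [7].

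**Stable approximation algorithms.** Varma and Yoshida [8] and Kumabe and Yoshida [9] measure stability in Hamming or $\ell_1$ distance. Liu et al. [10] obtain such bounds for cuts, matchings and packing programs by regularization, with a matching lower bound for cuts. Fleming and Yoshida [11] prove polynomial lower bounds for NP-hard problems, and explain why parallel repetition is problematic for their measure. Dimension-dependent lower bounds for selecting a point from an arbitrary convex body are also classical [12].

In this paper all rates move at once, by far less than the permitted error, and the outputs are fractional. To our knowledge, bounds of the kind proved here were not known for near-optimal routing.

We borrow several tools. The gap between Euclidean stability and coordinatewise fragility is familiar from adversarial examples [13]. Our network gadget adapts two-commodity reductions [14], [15]. Products of constraints go back to Sherali and Adams [16], and Gaussian smoothing is standard [17]. Our algorithm is a multiplicative weights method [18] with a conditional entropy regularizer, a type of regularizer also used for Markov decision processes [19].

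## III. Offloading of Single-Step Computations

### A. Network Model

**Network and flows.** We use the model of [1] with M/M/1 costs, in a notation that covers chains of any length. A *state* $x=(i,a,k)$ describes a packet of application $a$ at node $i$ that has completed $k$ tasks. A forwarding *arc* leads to $(j,a,k)$ and uses link $(i,j)$. A computing arc leads to $(i,a,k+1)$ and uses the CPU at $i$. Links and CPUs are called *resources*, and there are $m$ of them.

Arc $h$ has service time $\tau_h>0$, which is packet size over link capacity or workload over CPU speed. Links may be one-way, and a task need not be installed at every node (see Remark 1).

A finished packet at its destination is in a *terminal* state. The $N$ *sources* are nonterminal states $(i,a,0)$ with rates $r_s>0$. We discard states that lie on no walk from a source to a terminal.

A *strategy* $\phi$ gives each nonterminal state a *table*, that is, a probability distribution on its outgoing arcs, such that all packets terminate. It induces arc flows $f_h=t_x\phi_h$, where $t_x$ is the total rate leaving $x$. The utilization of resource $e$ and the cost are

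$$u_e(f)=\sum_{h\text{ uses }e}\tau_hf_h,\qquad T(f)=\sum_e\frac{u_e(f)}{1-u_e(f)},$$

with $T=\infty$ if some $u_e\ge1$. Let $T^*(r)$ be the minimum cost, and let $\mathcal D=\{r>0:T^*(r)<\infty\}$. Both $T$ and $T^*$ are convex and nondecreasing.

**Speedup.** Let $S\ge1$. A strategy is *$S$-optimal* at $r\in\mathcal D$ if $T(f/S)\le T^*(r)$, meaning that with resources $S$ times faster it achieves the original optimal delay. It is *$S$-admissible* if $u_e(f)\le S$ for all $e$.

An $S$-optimal strategy is $S$-admissible. By convexity, a strategy with $T(f)\le S\,T^*(r)$ is $S$-optimal. Our lower bounds assume only admissibility, so they also cover ordinary approximation of the delay.

**Sensitivity.** A *rule* is any map $r\mapsto\phi(r)$ on $\mathcal D$. It may be centralized and computationally unbounded. It is $S$-optimal or $S$-admissible if all its values are. Put

$$\rho(r,r')=\max_s\Big|\ln\frac{r_s}{r'_s}\Big|,\qquad \|\phi-\phi'\|=\max_x\frac12\sum_{h\text{ leaves }x}|\phi_h-\phi'_h|.$$

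The *sensitivity* of the rule is $\Lambda=\sup_{r\ne r'}\|\phi(r)-\phi(r')\|/\rho(r,r')$.

The sufficient condition of [1] requires every table, including an idle one, to use only arcs of least marginal cost to the terminal.

**Proposition 1.** *There is a four-node network in which no continuous rule satisfies the sufficient condition of [1]. Theorem 3 of [1] fails in this network.*

*Proof.* Join each of nodes 1 and 2 to each of nodes 3 and 4 by two-way links of capacity one. There is one task, packets have unit size, and the destination 4 has the only CPU, of ample speed. Nodes 1 and 2 have rates near $1/2$.

The direct routes have marginal link cost near 4 and the detours near 6, so the optimum leaves node 3 idle. The condition forces the data table of node 3 to point entirely to node 1 if $r_1<r_2$, and entirely to node 2 if $r_1>r_2$. No table at $r_1=r_2$ is close to both. ∎

This example relies on an idle node and on exact optimality. The next result needs neither.

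### B. Lower Bound for Single-Step Computations

**Theorem 1.** *Let $d\ge1$, $n=4^d$ and $0<\epsilon\le1/(4000d^{3/2})$. There is an acyclic network with one application, one task, equal packet sizes, $N=3(d+1)n$ sources and $O(N)$ nodes and links with the following property. Every $(1+\epsilon)$-admissible rule has inputs $r,r'\in\mathcal D$ with*

$$\rho(r,r')\le\frac{2000\,\epsilon}{\sqrt n},\qquad\|\phi(r)-\phi(r')\|\ge\frac12 .$$

*In particular, $\Lambda=\Omega(\sqrt{N/\log N}/\epsilon)$. The table that changes belongs to a source whose own rate does not change.*

We force the network to compute a fast Hadamard transform. Each layer of the transform is orthogonal, so the errors allowed by the speedup add up without being amplified. Yet flipping one output changes each input by only $2/\sqrt n$.

**The butterfly.** Index $\mathbb R^n$ by $d$ base-4 digits. Let $U_\ell$ apply a symmetric orthogonal $4\times4$ matrix with entries $\pm\frac12$ to digit $\ell$. For $\sigma\in\{\pm1\}^n$, define $z^d=\sigma$ and $z^{\ell-1}=U_\ell z^\ell$.

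We call $v=(\ell,i)$ a *site* and write $z_v=z^\ell_i$. The relations $z^\ell-U_\ell z^{\ell-1}=0$ form $dn$ equations

$$\sum_v a_{gv}z_v=0 .\tag{1}$$

Equation $g=(\ell,i)$ has coefficient 1 at site $(\ell,i)$ and coefficients $\pm\frac12$ at four sites of layer $\ell-1$.

The matrix $U_1\cdots U_d$ has entries $\pm1/\sqrt n$. For uniform $\sigma$, each $z_v$ is a sum of independent signs whose coefficients have unit Euclidean norm. Hoeffding's inequality gives

$$\Pr(|z_v|>M)\le2e^{-M^2/2}.\tag{2}$$

*Proof of Theorem 1.* Let $R=1/(500\epsilon)\ge8d^{3/2}$. Give the sites of layer $\ell$ the range $A_\ell$, where $A_0=R$, $A_d=1$, and $A_\ell=4\sqrt d$ otherwise. Write $A_v$ for the range of $v$.

Call $\sigma$ *typical* if $|z_v|\le4\sqrt d$ for all $v$. By (2), a uniform $\sigma$ is atypical with probability at most $2dne^{-8d}<0.003$.

*Construction.* Double each equation (1) and write it as two opposite inequalities. Also pin each variable of layer 0 to the value $z^0_i$ by two opposite inequalities. In unknowns $\tilde z$, every inequality then has the form

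$$\sum_o\chi_o\tilde z_{v(o)}\le b,\qquad\chi_o\in\{\pm1\}.$$

It has either six *occurrences* $o$ and $b=0$, or one occurrence and $b=\pm z^0_i$.

For each site $v$, create a source node of rate $2A_v$ and a CPU node linked to the destination. Join them by two disjoint directed paths, called lanes $+$ and $-$. Lane $\chi$ contains one *occurrence link* of capacity $2A_v(1+\epsilon)$ for each occurrence of $v$ with sign $\chi$. Ordinary links precede, separate and follow the occurrence links.

For each inequality, create a source node with its own CPU and rate $\sum_oA_{v(o)}-b$. Link it to the tail of each of its occurrence links, and link the head of each occurrence link to the destination.

There are no other CPUs. Packet sizes and workloads equal one, and all resources other than occurrence links have capacity $7R$. Only the rates $R\mp z_i^0$ depend on $\sigma$. Denote the input by $r(\sigma)$.

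*Feasibility.* Let $\sigma$ be typical. Site $v$ sends data at rate $A_v+\chi z_v$ down lane $\chi$. Each inequality source computes locally and sends results at rate $A_{v(o)}-\chi_oz_{v(o)}$ across occurrence link $o$ to the destination. This carries all the traffic, because $z$ satisfies every inequality with equality. Each occurrence link of $v$ carries $2A_v$, so $r(\sigma)\in\mathcal D$.

*Decoding.* Take any $(1+\epsilon)$-admissible strategy at $r(\sigma)$. Define $\tilde z_v$ so that site $v$ sends $A_v+\chi\tilde z_v$ into lane $\chi$. These data must traverse the whole lane, since the side exits lead to no CPU. Every packet of an inequality source must cross the occurrence link at which it enters. Adding the capacity bounds of the links of one inequality gives

$$\sum_o\chi_o\tilde z_{v(o)}-b\le2\big((1+\epsilon)^2-1\big)\sum_oA_{v(o)}\le6\epsilon\sum_oA_{v(o)}.$$

Hence

$$\|\tilde z^0-z^0\|_\infty\le6\epsilon A_0,\qquad\|\tilde z^\ell-U_\ell\tilde z^{\ell-1}\|_\infty\le6\epsilon A_\ell+12\epsilon A_{\ell-1}.$$

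By orthogonality,

$$\frac{\|\tilde z^d-\sigma\|_2}{\sqrt n}\le18\epsilon\sum_\ell A_\ell\le27\epsilon R<\frac1{16}.$$

So the *error set* $\{j:|\tilde z^d_j-\sigma_j|>\frac12\}$ has at most $n/64$ elements.

*Flipping one output.* Choose $\sigma$ and $j$ uniformly and independently, and let $\sigma'$ be $\sigma$ with coordinate $j$ flipped. Then $\sigma'$ is also uniform and independent of $j$. With probability at least $1-0.006-2/64$, both vectors are typical and $j$ lies in neither error set.

In that event $\tilde z^d_j$ changes by at least 1, so the table of site $(d,j)$ changes by at least $\frac12$. The rates that vary are at least $R/2$ and change by $2/\sqrt n$. Thus $\rho(r(\sigma),r(\sigma'))\le4/(R\sqrt n)=2000\epsilon/\sqrt n$. ∎

## IV. Offloading of Service Chain Applications

### A. A Matching Upper Bound

Let $Z\ge2$ bound the number of states and the number of resources, and let $\kappa=\max_h\tau_h/\min_h\tau_h$.

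**Theorem 2.** *For every service chain network and every $0<\epsilon\le1$, there is a $(1+\epsilon)$-optimal rule with*

$$\Lambda=O\Big(\frac{\sqrt N}{\epsilon}\log\frac{Z\kappa}{\epsilon}\Big).$$

*Proof.* See Appendix A.

The rule averages optimal flows over a random perturbation of the input. It then adds a small flow through every state, which controls nearly idle tables. Its strategies may contain loops.

The network of Theorem 1 has $Z=O(N)$ and $\kappa=O(1/\epsilon)$. Its best sensitivity is therefore $\sqrt N/\epsilon$ up to powers of $\log(N/\epsilon)$, whether we ask for optimal delay or only for admissibility.

### B. Lower Bound Under Large Speedup

Theorem 1 uses a small margin and links close to capacity. One might hope that generous overprovisioning restores polylogarithmic sensitivity. For general service chains it does not.

**Theorem 3.** *There is an absolute constant $C$ such that, for all integers $d\ge C$ and all $2\le S\le2^d$, there is an acyclic service chain network with equal packet sizes and*

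$$\ln|\mathcal V|\le Cd^2\ln S\,\ln(dS)$$

*in which every $S$-admissible rule has $\Lambda\ge2^{d/2}$.*

*Proof.* See Appendix B.

Take $S$ to be a fixed power of $d$. It follows that for every fixed $k$ there are arbitrarily large networks in which speedup $(\log|\mathcal V|)^k$ still forces

$$\Lambda\ge\exp\Big(\Omega_k\big(\sqrt{\log|\mathcal V|}\,/\log\log|\mathcal V|\big)\Big).$$

These networks have many applications and long chains. Each shared CPU enforces a product of many butterfly constraints. Small violations then multiply into a large overload, while relative changes of the rates only add.

**Remark 1.** In [1], links are two-way and workloads are finite. Our lower bounds on $\Lambda$ persist, up to a factor 2, if the missing reverse links and task installations are supplied with sufficiently large service times.

To see this, let those times tend to infinity. Admissible flows stay bounded and vanish on the added arcs. The proofs use finitely many inputs, so along a subsequence the flows converge to admissible flows of the original network. The source tables converge as well, and they are the only tables that the proofs compare.

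## V. Distributed Algorithm

A *route* is a simple path of states from a source to its terminal. Let $\mathcal N(s)$ be the set of resources used by routes of $s$, and let $\mathcal N(e)=\{s:e\in\mathcal N(s)\}$. The network is *$\Delta$-local* if every source has at most $\Delta$ routes and all these sets have size at most $\Delta$.

Standard price iterations take at least order $\log m$ rounds, and each round can multiply the sensitivity by a constant. This gives only a polynomial bound. We exploit the fact that a source reacts only to price *ratios* within $\mathcal N(s)$. An implicit update of these ratios needs a number of rounds independent of $m$, and each round multiplies the sensitivity by a factor of order $\log m$.

For $0<\epsilon\le1$, set

$$\mu=\frac{\epsilon}{\Delta^2},\quad\zeta=1+\frac{2\ln\Delta}{\mu},\quad\eta=\frac{\epsilon\mu^2}{8\Delta^2},\quad\alpha=\frac1{\ln 3m},\quad J=\Big\lceil\frac{1+\ln\Delta}{\eta\epsilon}\Big\rceil .$$

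For a route $p$ of source $s$, let $y_p$ be the utilization vector obtained by sending rate $r_s$ along $p$.

**Algorithm 1.** Start with prices $q_e=1$ and repeat the following steps $J$ times.

1. Each source $s$ normalizes the prices on $\mathcal N(s)$ to a probability vector $P_s$. It splits its traffic over its routes in fractions $\psi_p\propto\langle P_s+\mu\mathbf 1,y_p\rangle^{-\zeta}$.
2. Each resource computes its resulting utilization $u_e$ and sets $b_e=\eta(u_e-1-4\epsilon)$.
3. Solve
$$\alpha w_e+\frac1\Delta\sum_{s\in\mathcal N(e)}\big(w_e-\ln\langle P_s,\exp w\rangle\big)=b_e\quad\text{for all }e,\tag{3}$$
and replace $q_e$ by $q_e\exp(w_e)$.

Output the tables of the average of the $J$ flows. States on no route keep fixed tables leading toward the terminal.

Equation (3) is the fixed point equation of a contraction. Each step of that contraction uses only messages between a source and the resources on its routes.

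**Theorem 4.** *In a $\Delta$-local network, Algorithm 1 defines a $(1+5\epsilon)$-admissible rule with*

$$\Lambda\le10\zeta\,(8\zeta\ln3m)^J,\qquad J=O\big(\Delta^6\ln(2\Delta)/\epsilon^4\big).$$

*For fixed $\Delta$ and $\epsilon$, this is polylogarithmic in $m$.*

*Proof.* See Appendix C.

The theorem guarantees admissibility, and we do not claim optimal delay. Theorem 3 shows that locality cannot be dropped. The network of Theorem 1 is $\Delta$-local for an absolute constant $\Delta$, so no bound polynomial in both $\log m$ and $1/\epsilon$ is possible either.

## VI. Extension: Controllers with Memory

The stability requirement of [1] allows a set of strategies for each input, so that the strategy in use may depend on the past. With a small speedup, this freedom gives a quantitative substitute for Theorem 3 of [1]. The sets involved, however, must sometimes be very large.

**Theorem 5.**

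*(a) In any network, let $0<\epsilon\le1$, and let $r(\theta)\in\mathcal D$, $\theta\ge0$, satisfy $\rho(r(\theta),r(\theta'))\le|\theta-\theta'|$. A controller that sees only past and present inputs can keep $\phi(\theta)$ $(1+\epsilon)$-optimal with*

$$\|\phi(\theta)-\phi(\theta')\|=O\Big(\frac{|\theta-\theta'|}{\epsilon}\log\frac{Z\kappa}{\epsilon}\Big).$$

*(b) In the network of Theorem 1, assign to each input a nonempty set of at most $B$ strategies that are $(1+\epsilon)$-admissible, and let $k=\lceil\log_4(8B)\rceil$. There are inputs with $\rho(r,r')\le8000\epsilon\sqrt{dk/n}$ such that every strategy assigned to $r$ is at distance at least $\frac12$ from every strategy assigned to $r'$.*

*Proof.* See Appendix D.

In that network, a controller with the guarantee of (a) therefore needs $\log(8B)=\Omega(N/\log^4(N/\epsilon))$, where $B$ is the largest number of strategies it can reach at one input.

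## VII. Conclusion

Convexity in the flows does not make near-optimal forwarding and offloading a stable function of the input rates. For margins $\epsilon\le c(\log N)^{-3/2}$, the worst-case sensitivity is $\sqrt N/\epsilon$ up to logarithmic factors, already with one computation step. For general chains, it can exceed every power of the logarithm under any constant speedup. Bounded locality and memory each give a way out.

Two questions remain open. For fixed speedup in general networks, there is a gap between Theorems 2 and 3. Our lower bounds also use strongly asymmetric link capacities, and we do not know the answer for symmetric ones.

## Appendix

### A. Proof of Theorem 2

Put $\beta=\epsilon/2$, $\gamma=\epsilon/(12Z^2\kappa)$ and $L=\ln(Z/\gamma)$. Let $|r|=\sum_sr_s$, and let $R_x$ be the total rate of the sources that can reach $x$. A superposition of routes carrying input $r$ has $t_x\le R_x$ and $\|f\|_1\le Z|r|$.

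For each source and each state it can reach, fix a walk of fewer than $2Z$ arcs from the source through that state to the terminal. Spread the rate of each source evenly over its walks. The resulting flow $\omega(r)$ satisfies

$$t_x(\omega)\ge R_x/Z,\qquad\|\omega\|_1\le2Z|r|.\tag{4}$$

Any flow $f\ge\gamma\omega(r)$ for input $r$ is induced by the tables $f_h/t_x$, because under these tables every state can reach a terminal.

**Lemma 1.** *Let $r\in\mathcal D$. Suppose $f\le(1+\beta)g_1+g_2$ for nonnegative arc vectors with $T(g_1)\le T^*(r)$ and $\|g_2\|_1\le3Z\gamma|r|$. Then $T(f/(1+\epsilon))\le T^*(r)$.*

*Proof.* Every packet uses an arc, so $\tau_{\min}|r|\le\min\{T^*(r),Z\}$. The total utilization of $g_2/\beta$ is at most $\tau_{\min}|r|/(2Z)\le\frac12$. Hence $T(g_2/\beta)\le\tau_{\min}|r|\le T^*(r)$. Finally, $f/(1+\epsilon)$ is bounded by a convex combination of $g_1$ and $g_2/\beta$. ∎

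*The rule.* For $r\in\mathcal D$, let $f^*(r)$ be the optimal flow of least Euclidean norm. It is measurable in $r$, and it is acyclic because removing a cycle lowers the cost. For other $r>0$, let $f^*(r)$ use one fixed route per source.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$. Put $W_s=\exp(\varsigma\xi_s-\varsigma^2/2)$, where $\varsigma=c\epsilon/\sqrt L$ for a small absolute constant $c$. With $\circ$ denoting the coordinatewise product, define

$$F=(1-\gamma)(1+\beta)\,f^*\Big(\frac{r\circ W}{1+\beta}\Big),\qquad f(r)=\mathbb EF+\gamma\omega(r).$$

Since $\mathbb EW_s=1$, this is a flow for input $r$. The rule outputs its tables.

*Cost.* Let $G$ be the event that all $W_s\le1+\beta$. By monotonicity and convexity, $g_1=\mathbb E[F\mathbf 1_G]/(1+\beta)$ satisfies $T(g_1)\le T^*(r)$. Cauchy–Schwarz and the Gaussian tail bound give

$$\mathbb E[W_s\mathbf 1_{G^c}]\le2\sqrt N\exp\Big(-\frac{\ln^2(1+\beta)}{4\varsigma^2}\Big)\le\gamma$$

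when $c$ is small. Thus $g_2=\mathbb E[F\mathbf 1_{G^c}]+\gamma\omega$ has $\|g_2\|_1\le3Z\gamma|r|$, and Lemma 1 applies.

*Sensitivity.* Move $\ln r$ with velocity $w$, where $\|w\|_\infty\le1$. By the quotient rule, the table at $x$ moves with speed at most

$$\frac1{t_x}\sum_{h\text{ leaves }x}|\dot f_h|.\tag{5}$$

Differentiating the Gaussian density shows that the derivative of $\mathbb EF$ is $\mathbb E[FY]$, where $Y=\langle\xi,w\rangle/\varsigma$. This is justified because $F$ grows at most exponentially in $\xi$.

The variable $Y$ is Gaussian with standard deviation at most $\sqrt N/\varsigma$. Also $\mathbb E\,t_x(F)\le t_x$ and $(\mathbb E\,t_x(F)^2)^{1/2}\le2R_x$. Split at $|Y|=C\sqrt{NL}/\varsigma$ and apply Cauchy–Schwarz to the tail. For a large absolute constant $C$,

$$\mathbb E[t_x(F)|Y|]\le\frac{C\sqrt{NL}}{\varsigma}\,t_x+\frac{\sqrt N}{\varsigma}\,e^{-L}R_x .$$

By (4), $e^{-L}R_x=\gamma R_x/Z\le t_x$. Moreover $|\dot\omega_h|\le\omega_h$. So (5) is $O(\sqrt N L/\epsilon)$, and integration along a segment in $\ln r$ completes the proof. ∎

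### B. Proof of Theorem 3

We use the butterfly of Section III-B with $n=4^d$. Set

$$M=C_0\sqrt{\ln(dS)},\qquad K=\lceil2600\,dM^2\ln S\rceil,\qquad\delta=\frac1{3SK}.$$

For a large absolute constant $C_0$, we have $M\ge1$ and $50Ke^{-M^2/2}\le\delta^2$. Also $K=O(d^3)$.

Let $\hat z_v$ be $z_v$ clipped to $[-M,M]$. Define a distribution on sites by $\pi(v)=\sum_g|a_{gv}|/(3dn)$. Its numerator is 2 on layer 0, 1 on layer $d$, and 3 elsewhere. Write $\pi^K$ for the product distribution on $K$-tuples.

A site is *bad* if it belongs to an equation containing a site with $|z|>M$. A tuple $\mathbf v=(v_1,\dots,v_K)$ is bad if one of its entries is bad. In this appendix, call $\sigma$ *typical* if

$$\pi^K(\text{bad tuples})\le\delta\qquad\text{and}\qquad Q:=\frac1n\sum_i(\hat z^0_i)^2\ge\frac12 .$$

Each site lies in at most five equations, of five sites each. By (2), it is bad with probability at most $50e^{-M^2/2}$. Since $\|z^0\|_2^2=n$, we have $Q\le1$, and integrating (2) gives $\mathbb E(1-Q)\le4e^{-M^2/2}$. By Markov's inequality, a uniform $\sigma$ is atypical with probability at most $2\delta$.

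**Step 1: applications and resources.** For each tuple $\mathbf v$ and each choice of signs $X_c$ for its entries in layer 0, create an application with one source of rate

$$\prod_{c:\,v_c\text{ in layer }0}\frac12\Big(1+\frac{X_c\hat z_{v_c}}{2M}\Big).$$

The rates belonging to one tuple sum to one. Denote the input by $r(\sigma)$. The application has a route $(\mathbf v,X)$ for each completion of its signs to $X\in\{\pm1\}^K$, and one *escape* route.

For each sequence $(g_1,\chi_1,\dots,g_K,\chi_K)$ of equations and signs, create a resource. Route $(\mathbf v,X)$ uses it if, for every $c$, we have $a_{g_cv_c}\ne0$ and $X_c=\chi_c\operatorname{sgn}a_{g_cv_c}$. The *weight* of that use is $\prod_c\frac23|a_{g_cv_c}|$.

All escape routes use one further resource, with weight $\pi^K(\mathbf v)/\delta$. The *load* of a resource is the weighted sum of the route rates using it. Distinct routes of one application use disjoint resources.

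**Step 2: realization by service chains.** Number these resources $1,\dots,m_0$, and make resource $j$ the CPU of a shared node. Each application has its own source node and a chain of $2m_0$ tasks. For each route $p$, create the directed path

$$\text{source}\to(p,0)\to o(p,1)\to(p,1)\to\dots\to o(p,m_0)\to(p,m_0)\to\text{destination}.$$

Here $o(p,j)$ is shared node $j$ if $p$ uses resource $j$, and a private node otherwise. The nodes $(p,j)$ are private.

Install task $2j-1$ of an application exactly at the nodes $o(p,j)$ of its routes, and task $2j$ exactly at their nodes $(p,j)$. At a shared node, the service time is half the weight. All other service times are small enough that their resources never exceed utilization $\frac12$ at the inputs $r(\sigma)$.

Links lead only from one level to the next, so a packet must perform the task of each level as it passes. After $o(p,j)$ it must therefore enter some $(p',j)$, where $p'$ belongs to its own application and $o(p',j)=o(p,j)$. Disjointness forces $p'=p$.

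Thus the table at a source is exactly a distribution over its routes, and $S$-admissibility bounds every load by $2S$. The number of nodes is $\exp(O(dK))$, as claimed.

**Step 3: feasibility.** Let $\sigma$ be typical. Let bad tuples escape. For any other tuple, give route $(\mathbf v,X)$ the rate $\prod_c\frac12(1+X_cz_{v_c}/(2M))$. This agrees with the source rates, and the escape load is at most one.

A resource involving an equation with a site $|z_v|>M$ has load zero. By (1), every other resource has load at most

$$\prod_c\frac13\Big(3+\frac{\chi_c}{2M}\sum_va_{g_cv}z_v\Big)=1 .$$

Hence $r(\sigma)\in\mathcal D$.

**Step 4: every admissible strategy correlates with $\sigma$.** Fix a typical $\sigma$ and an $S$-admissible strategy at $r(\sigma)$. Draw $\mathbf v\sim\pi^K$, and then draw a random packet from the unit traffic of $\mathbf v$. Let $X$ be its sign vector. If it escapes, keep its layer-0 signs and set its other coordinates to zero.

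Let $\mathcal G$ be the event that $\mathbf v$ is not bad and the packet does not escape. The escape load is at most $2S$, so $\Pr(\mathcal G^c)\le3S\delta=1/K$.

Put $\lambda=1/(12M)$. For $g=(\ell,i)$, give the signed equation $(g,\chi)$ the probability $(1-\chi\lambda\hat z^\ell_i)/(2dn)$. Average the loads under the $K$-fold product of this distribution. The contribution of route $(\mathbf v,X)$ factors over $c$. If $v_c$ is not bad, its factor is

$$\sum_{g=(\ell,i)}\frac{|a_{gv_c}|-\lambda X_c\,a_{gv_c}z^\ell_i}{3dn}=\pi(v_c)\big(1+X_cH(v_c)\big),$$

where we define, for all sites,

$$H(0,i)=\frac{\lambda\hat z^0_i}{2},\qquad H(d,j)=-\lambda\sigma_j,\qquad H=0\text{ on the other layers}.$$

The interior terms cancel because $U_{\ell+1}z^{\ell+1}=z^\ell$. All contributions are nonnegative, so

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_c\big(1+X_cH(v_c)\big)\Big]\le2S .$$

We have $|H|\le1/12$ and $\Pr(\mathcal G)\ge\frac12$. Apply Jensen's inequality on $\mathcal G$, and bound the logarithm of the product by $K$ outside $\mathcal G$. This gives

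$$\mathbb E\sum_c\ln\big(1+X_cH(v_c)\big)\le\ln(4S)+1 .\tag{6}$$

Let $G_j(\sigma)\in[-1,1]$ be the average over $c$ of $\mathbb E[X_c\mid v_c=(d,j)]$, and let $\Gamma=\frac1n\sum_j\sigma_jG_j(\sigma)$. On layer 0, the source rates fix $\mathbb E[X_c\mid\mathbf v]=\hat z_{v_c}/(2M)$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$ in (6), we obtain

$$\frac{K\lambda Q}{6dM}-\frac{K\lambda\Gamma}{3d}-\frac{K\lambda^2}{2d}\le\ln(4S)+1 .$$

Since $Q\ge\frac12$ and $\ln(4S)+1\le4.5\ln S$,

$$\Gamma\ge\frac1{4M}-\frac1{8M}-\frac{162\,dM\ln S}{K}\ge\frac1{16M}.\tag{7}$$

**Step 5: flipping one output.** Fix an $S$-admissible rule. Draw $\sigma$ and $j$ uniformly, and flip coordinate $j$ to get $\sigma'$. Let $E$ be the event that both vectors are typical. By (7) and $\delta\le1/(200M)$,

$$\mathbb E[\mathbf 1_E\,\sigma_jG_j(\sigma)]\ge\frac{1-2\delta}{16M}-2\delta\ge\frac1{20M}.$$

The same bound holds for $\sigma'$, and $\sigma'_j=-\sigma_j$. Hence some typical pair satisfies $|G_j(\sigma)-G_j(\sigma')|\ge1/(10M)$. For some tuple, the two laws of $X$ are then at total variation distance at least $1/(20M)$.

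Each $\hat z^0_i$ changes by at most $2/\sqrt n$. So the laws of the layer-0 signs differ by at most $K/(2M\sqrt n)$, which is at most $1/(40M)$ for large $d$. Some source table must therefore change by at least $1/(40M)$.

On the other hand, $\rho(r(\sigma),r(\sigma'))\le2K/(M\sqrt n)$. It follows that $\Lambda\ge2^d/(80K)\ge2^{d/2}$ for large $d$. ∎

### C. Proof of Theorem 4

*The update is well defined.* Equation (3) reads $(1+\alpha)w=b+\mathcal Tw$, where

$$(\mathcal Tw)_e=\frac1\Delta\sum_{s\in\mathcal N(e)}\ln\langle P_s,\exp w\rangle+\Big(1-\frac{|\mathcal N(e)|}{\Delta}\Big)w_e .$$

The map $\mathcal T$ is nonexpansive in the maximum norm, so there is a unique solution.

*One source.* Decompose an optimal flow for $r\in\mathcal D$ into routes. Let $y^*_s$ be the utilization due to source $s$, so that $\sum_sy_s^*\le\mathbf 1$.

In a given round, let $\bar y_s=\sum_p\psi_py_p$ and $l_p=\langle P_s+\mu\mathbf 1,y_p\rangle$. Hölder's inequality gives

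$$\sum_p\psi_pl_p\le\Delta^{1/\zeta}\min_pl_p\le(1+\mu)\langle P_s+\mu\mathbf 1,y^*_s\rangle .$$

Therefore

$$\langle P_s,\bar y_s\rangle+\mu\|\bar y_s\|_1\le\langle P_s,y_s^*\rangle+3\mu\Delta .\tag{8}$$

In particular, all entries of $\bar y_s$ are at most $4/\mu$.

*The total price does not increase.* Let $q^+$ be the new prices, $P_s^+$ their local normalizations, and $\nu=q^+/\sum_eq^+_e$. Put

$$\nu_s=\sum_{e\in\mathcal N(s)}\nu_e,\qquad I_s=\mathrm{KL}(P_s^+\|P_s).$$

Then $\sum_s\nu_s\le\Delta$. By (8) and Pinsker's inequality,

$$\langle\nu,u\rangle-1\le\sum_s\nu_s\langle P_s^+,\bar y_s-y_s^*\rangle\le\sum_s\nu_s\Big(3\mu\Delta+\frac4\mu\sqrt{2I_s}\Big).$$

Since $\frac4\mu\sqrt{2I_s}\le\frac\epsilon\Delta+\frac{I_s}{\eta\Delta}$, it follows that

$$\langle\nu,b\rangle\le\frac1\Delta\sum_s\nu_sI_s .$$

The summand in (3) equals $\ln(P_s^+(e)/P_s(e))$. Averaging (3) under $\nu$ therefore gives

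$$\langle\nu,b\rangle=\alpha\langle\nu,w\rangle+\frac1\Delta\sum_s\nu_sI_s .$$

Thus $\langle\nu,w\rangle\le0$. By Jensen's inequality, $\sum_eq_e/\sum_eq_e^+=\langle\nu,\exp(-w)\rangle\ge1$. Every price consequently stays at most $m$.

*Admissibility.* Sum (3) over the $J$ rounds. The left side telescopes to at most $\alpha\ln m+\ln\Delta$, because initially $P_s(e)\ge1/\Delta$. So the average of $u_e$ is at most

$$1+4\epsilon+\frac{1+\ln\Delta}{\eta J}\le1+5\epsilon .$$

*Sensitivity.* Run the algorithm on two inputs in $\mathcal D$ at distance $\rho$. Let $D_j$ be the largest difference of log prices after $j$ rounds, so that $D_0=0$.

In the next round, the logarithms of $P_s(e)$ differ by at most $2D_j$. Those of $\psi_p$ differ by at most $4\zeta D_j$, since $r_s$ cancels from $\psi_p$. Hence the logarithms of all positive flows and utilizations differ by at most $\rho+4\zeta D_j$. Because $\eta u_e\le4\eta\Delta/\mu\le1$, the same bound holds for the differences of $b_e$.

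Comparing the two fixed point equations gives $\alpha\|w-w'\|_\infty\le\rho+(4\zeta+2)D_j$. By induction, $D_j\le(8\zeta/\alpha)^j\rho$.

The logarithms of the positive output table entries differ by at most $2(\rho+4\zeta\max_{j<J}D_j)$. This also bounds the distance between the tables, which proves the theorem. ∎

### D. Proof of Theorem 5

*(a)* We use the notation of Appendix A, and define $\delta$ by $e^{4\delta}=1+\beta$. At time $j\delta$, compute an optimal flow for $e^{-2\delta}r(j\delta)$ and decompose it by source. Let $g^j(\theta)$ be this flow with each source rescaled to its rate in $r(\theta)$.

For $\theta\in[j\delta,(j+2)\delta]$, we have

$$\frac{r(\theta)}{1+\beta}\le e^{-2\delta}r(j\delta)\le r(\theta).$$

Hence $T(g^j(\theta)/(1+\beta))\le T^*(r(\theta))$ on that interval.

Set $g^{-1}=g^0$. On $[j\delta,(j+1)\delta]$, use the flow

$$f=(1-\gamma)\big[(1-\lambda)g^{j-1}+\lambda g^j\big]+\gamma\omega .$$

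Here $\lambda$ rises from 0 to 1 according to

$$\dot\lambda=V\Big(\min\{\lambda,1-\lambda\}+\frac\gamma Z\Big),\qquad V=\frac2\delta\ln\Big(1+\frac{Z}{2\gamma}\Big).$$

This takes exactly time $\delta$, so $f$ is continuous. Convexity and Lemma 1 show that its tables are $(1+\epsilon)$-optimal.

At almost every time, the change of the rates contributes at most $t_x$ to the sum in (5). The change of $\lambda$ contributes at most

$$(1-\gamma)\dot\lambda\big(t_x(g^{j-1})+t_x(g^j)\big)\le2Vt_x ,$$

by $t_x(g^{j-1}),t_x(g^j)\le R_x$ and (4). Thus (5) is at most $1+2V=O(L/\epsilon)$.

*(b)* We use the notation of the proof of Theorem 1. Draw $\sigma$ and $k$ indices uniformly and independently. Flip the set of drawn coordinates to obtain $\sigma'$. Each of $\sigma$ and $\sigma'$ is independent of the indices.

A fixed error set contains at least half of the draws with probability at most $2^k64^{-k/2}=4^{-k}$. There are at most $2B$ strategies at the two inputs. So the probability that both vectors are typical and this happens for one of these strategies is at most $\frac14$.

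Conditionally on the indices, Hoeffding's inequality shows that no coordinate of $z^0$ changes by more than $8\sqrt{dk/n}$, except with probability at most $2ne^{-8d}<0.003$. Both vectors are typical except with probability at most $0.006$.

Choose an outcome that avoids all these failures. Then

$$\rho(r(\sigma),r(\sigma'))\le\frac{16}{R}\sqrt{\frac{dk}{n}}=8000\,\epsilon\sqrt{\frac{dk}{n}} .$$

For every pair of assigned strategies, some flipped coordinate lies in neither error set. The two tables at that site differ by at least $\frac12$. ∎
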